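\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{A correction and a short proof for the conservativeness of a weighted FDR procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Chen, Doerge and Sarkar states that their weighted false discovery rate (FDR) procedure is conservative for independent p-values with super-uniform null distributions. We cannot prove it at full strength, because it is false. We give a counterexample that can be checked by hand, and show that counterexamples exist for every nominal level $\alpha$ and every tuning parameter $\lambda$. The claim becomes true, under the original assumptions, if p-values above $\lambda$ are never rejected. Our proof of this takes one conditioning step and one pointwise inequality. The same step bounds the FDR of the unmodified procedure by $(2-\lambda)\alpha$, where the constant $2$ cannot be lowered. We also correct the power comparison in the theorem.
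\end{abstract}

\section{Introduction}

Multiple testing with FDR control often involves discrete p-values whose null distributions differ. For this setting, \citet{CDS} proposed the weighted FDR (``wFDR'') procedure. It groups the hypotheses, gives each group the data-adaptive weight of \citet{NS}, and applies the ``BH'' procedure of \citet{BH} to the weighted p-values. Their main result, Theorem~2, makes two claims:
\begin{itemize}
\item[C1)] The wFDR procedure makes at least as many rejections as the adaptive BH (``aBH'') procedure of \citet{CDH} whenever the latter's estimate $\hat\pi_0$ of the proportion of true null hypotheses is at least the smallest weight.
\item[C2)] Its FDR is at most the nominal level $\alpha$ when the p-values are independent and the null p-values are super-uniform.
\end{itemize}
Our aim was a simpler proof of this theorem. However, neither claim holds as stated, so what we prove is a corrected theorem.

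\subsection{Main contributions}

We show that C2 holds for the ``truncated wFDR procedure'', which keeps the same groups, weights and level but does not reject p-values above the tuning parameter $\lambda$. The proof is one paragraph and cites no other result. For the unmodified procedure, the same argument gives C2 when there is one group, and a general upper bound on the FDR otherwise. Claim C1 holds with the largest weight in place of the smallest.

We also show that a correction is unavoidable. In an explicit example with two groups, the wFDR procedure at level $0.05$ has FDR above $0.056$. No restriction on $(\alpha,\lambda)$ restores C2. The explicit example also works with uniform null p-values, so it contradicts Theorem~2 of \citet{NS} as well. We have not found these failures reported elsewhere.

\subsection{Relation to existing proofs}

The earlier arguments and the sources of our ideas are as follows.
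\begin{itemize}
\item The shortest argument for C2 that we know of is that of \citet{NS}, for uniform null p-values; \citet{CDS} adapt it to super-uniform ones. It combines a monotonicity property of the weights, a general FDR bound of \citet{Sarkar}, and a separate inequality for the expected reciprocal weights. The monotonicity property is false. Our proof does without it and merges the other two parts into one line. The variables $B_i$ in \eqref{eq:share} are implicit in the proof of Lemma~1 of \citet{NS}.

\item Conditioning on all p-values but one is standard; see \citet{BKY} and \citet{BR09}, which also cover the case of one group. We use the self-consistency viewpoint of \citet{BR08}.

\item Truncation at $\lambda$ is due to \citet{STS}. It has been combined with data-dependent weights by \citet{LB}, \citet{IH} and \citet{ZZ}. \citet{IWR} organize such arguments through compound e-values, and treat both monotone weights and truncated procedures. Our positive result belongs to this line of work, and we claim no new general principle for it.
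\end{itemize}

\subsection{Organization of article}

Section~\ref{sec:proc} describes the procedures, explains the idea of the proof and states the theorems. Section~\ref{sec:ex} gives the explicit counterexamples, and Section~\ref{sec:disc} is a discussion. The proofs are in the appendices. The short proof is in Appendix~\ref{app:main} and does not depend on any counterexample.

\section{The weighted FDR procedure and its truncation}\label{sec:proc}

\subsection{Setting}

Let $p_1,\dots,p_m\in(0,1]$ be the p-values of null hypotheses $H_1,\dots,H_m$, and let $I_0$ index the true ones. A p-value is ``super-uniform'' if $\Pr(p_i\le t)\le t$ for all $t\ge0$. Let $G_1,\dots,G_l$ be a fixed partition of $\{1,\dots,m\}$ with $n_j=|G_j|$. The grouping algorithm of \citet{CDS} produces such a partition from the null distributions.

Fix $\alpha,\lambda\in(0,1)$. Let $R_j$ count the p-values in $G_j$ that are at most $\lambda$, and set $R=\sum_jR_j$. The weight of $G_j$ is
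\begin{equation}\label{eq:w}
w_j=\frac{(n_j-R_j+1)(R+l-1)}{m(1-\lambda)R_j}.
\end{equation}
For $l\ge2$ it is $\infty$ if $R_j=0$, and for $l=1$ the ratio $R/R_1$ is read as $1$.

Given numbers $\tilde p_1,\dots,\tilde p_m$, call a set $A$ ``self-consistent'' if $\tilde p_i\le\alpha|A|/m$ for all $i\in A$. Unions of self-consistent sets are self-consistent, and the BH procedure rejects the largest such set, denoted by $D$. We compare three choices:
\begin{itemize}
\item \textbf{wFDR}: $\tilde p_i=w_jp_i$ for $i\in G_j$.
\item \textbf{Truncated wFDR}: the same, except that $\tilde p_i=\infty$ if $p_i>\lambda$.
\item \textbf{aBH}: $\tilde p_i=\hat\pi_0p_i$.
\end{itemize}
The first two agree whenever the first rejects no p-value above $\lambda$. Set $K=|D|$ and $\phi_i=\ind\{i\in D\}/\max\{K,1\}$. The false discovery proportion is $\FDP=\sum_{i\in I_0}\phi_i$, and $\FDR=\E[\FDP]$.

\subsection{Rationale for the proof}

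Give group $j$ the share $(R_j+1)/(R+l)$ of one unit, and divide this share equally among its p-values above $\lambda$. Thus $i\in G_j$ receives
\begin{equation}\label{eq:share}
B_i=\frac{R_j+1}{(R+l)(n_j-R_j)}\ \text{ if }p_i>\lambda,\qquad B_i=0\ \text{ otherwise},
\end{equation}
and $\sum_iB_i\le1$ for every data set. We will show that the rejections of a true $H_i$ with $p_i\le\lambda$ add at most $\alpha\E[B_i]$ to the FDR. The point is that no weight changes while $p_i$ stays in $(0,\lambda]$.

When $p_i$ rises past $\lambda$, the weight of its own group goes up. But $R$ drops, so the finite weights of all other groups go \emph{down}, and $K$ may increase. The proof of C2 in \citet{CDS} assumes that $K$ cannot increase. The proof in \citet{NS} checks the monotonicity of a weight only in the p-values of its own group.

\subsection{Conservativeness and its limits}

\begin{theorem}\label{thm:main}
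On the event $\hat\pi_0\ge\max_jw_j$, the wFDR procedure rejects every hypothesis that the aBH procedure rejects. Further, if the p-values are independent and the null p-values are super-uniform, then for every partition:
\begin{enumerate}
\item[(i)] The truncated wFDR procedure has $\FDR\le\alpha$.
\item[(ii)] The wFDR procedure has
\[
\FDR\le\alpha+\alpha(1-\lambda)\Pr\Big(\min_jw_j<\alpha/\lambda\Big)\le(2-\lambda)\alpha .
\]
\item[(iii)] The wFDR procedure has $\FDR\le\alpha$ if $l=1$.
\end{enumerate}
\end{theorem}

For example, when $\alpha=0.05$ and $\lambda=0.5$, the two procedures can differ only if some weight is below $0.1$. The next result shows that the extra term in (ii) cannot be removed.

\begin{theorem}\label{thm:neg}
Let $l=2$, and consider independent p-values with super-uniform null p-values.
\begin{enumerate}
\item[(i)] For the wFDR procedure, the supremum of $\FDR/\alpha$ over all $\alpha$, $\lambda$, $m$, partitions and distributions is $2$.
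\item[(ii)] For every $\alpha,\lambda\in(0,1)$, there are discrete p-values for which the wFDR procedure has $\FDR>\alpha$.
\end{enumerate}
\end{theorem}

\section{Two explicit counterexamples}\label{sec:ex}

\subsection{Counterexample to conservativeness}\label{sec:ex1}

Take $\alpha=0.05$, $\lambda=0.005$, $m=1000$ and two groups:
\begin{itemize}
\item $G_1$ has $32$ true null hypotheses, whose p-values are independent and super-uniform with $\Pr(p_i\le\lambda)=\lambda$. It also has $4$ false ones, with p-value $\lambda$.
\item $G_2$ has $964$ false null hypotheses. One has p-value $\lambda$, and $963$ have p-value $0.008$.
\end{itemize}
Let $X$ be the number of null p-values that are at most $\lambda$. By \eqref{eq:w},
\[
w_1=\frac{(33-X)(6+X)}{995(4+X)}\le\frac{198}{3980}<0.05,
\qquad
w_2=\frac{964(6+X)}{995}.
\]

If $X=0$, then $0.008\,w_2<0.047$, so every weighted p-value is below $\alpha$. All hypotheses are rejected, and $\FDP=0.032$.

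If $X\ge1$, then $0.008\,w_2>0.054$, so none of the $963$ is rejected and $K\le37$. The remaining member of $G_2$ is not rejected either, since $\lambda w_2>0.03>37\alpha/m$. The $4+X\ge5$ p-values in $G_1$ that are at most $\lambda$ have weighted values below $0.00025=5\alpha/m$, so they are rejected. There are exactly four true discoveries and at least one false one, so $\FDP\ge0.2$.

Bonferroni's inequality gives $\Pr(X\ge1)\ge32\lambda-\binom{32}{2}\lambda^2=0.1476$. Therefore
\[
\FDR\ge0.032+(0.2-0.032)\times0.1476>0.056>\alpha .
\]

The null p-values here may be uniform. For a discrete version, let the null distribution functions in $G_1$ and $G_2$ have supports $\{0.005,1\}$ and $\{0.005,0.008,1\}$, and equal the identity on them. The grouping algorithm of \citet{CDS} starts from balls whose radius is a quarter of the distance between these two functions. It therefore returns exactly $G_1$ and $G_2$, provided that its minimal group size and merging size are below $36$.

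The example also exhibits the failure of monotonicity: when $X=1$, raising the one small null p-value takes $K$ from at most $37$ to $1000$.

\subsection{Counterexample to the power comparison}

Take $\alpha=0.05$, $\lambda=0.5$, $m=10$, $G_1=\{1\}$ and $G_2=\{2,\dots,10\}$. Suppose $p_1=0.005$, $p_2=0.01$ and the other p-values equal $1$. Then $w_1=0.6$ and $w_2=5.4$.

The estimator in Algorithm~1 of \citet{CDH} averages sums of nonnegative terms, each sum being truncated at $1$. Every p-value equal to $1$ contributes at least $1/m$ to each sum. So $0.8\le\hat\pi_0\le1$, and the condition in C1 holds. The aBH procedure rejects $H_1$ and $H_2$, whereas the wFDR procedure rejects only $H_1$ because $w_2p_2=0.054>\alpha$.

\section{Discussion}\label{sec:disc}

The main theorem of \citet{CDS} is false as stated, but truncation at $\lambda$ restores its FDR guarantee without any new assumption. Our counterexamples use point masses as alternative distributions, which the theorem allows. They do not contradict the simulations reported there for Binomial tests and Fisher's exact tests. We have not determined the worst-case FDR of the unmodified procedure for a given pair $(\alpha,\lambda)$. By Theorems~\ref{thm:main} and~\ref{thm:neg}, it lies in $(\alpha,(2-\lambda)\alpha]$.

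\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\hat\pi_0\ge\max_jw_j$, a set that is self-consistent for aBH is also self-consistent for wFDR. This proves the first claim. The rest uses one property of the BH procedure:
\begin{quote}
$(\ast)$ If only $\tilde p_i$ varies, then $D$ is the same for all values at which $i\in D$.
\end{quote}
Indeed, if $D$ and $D'$ arise at two such values, then $D\cup D'$ is self-consistent at both, so $D=D\cup D'=D'$.

\medskip\noindent\textbf{Part (i).}
Fix $i\in I_0\cap G_j$, condition on the other p-values, and write $\E_i$ for the conditional expectation. Let $b$ be the value of $B_i$ when $p_i>\lambda$. When instead $p_i\le\lambda$, the counts $R_j$ and $R$ are larger by one, all weights are constant, and \eqref{eq:w} reads $1/(mw_j)=(1-\lambda)b$. By $(\ast)$, $K$ takes a single value $r$ on the event $\{p_i\le\lambda,\ i\in D\}$, and this event forces $p_i\le\alpha(1-\lambda)br$. So, for either procedure, independence and super-uniformity give
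\begin{equation}\label{eq:key}
\E_i\big[\phi_i\ind\{p_i\le\lambda\}\big]\le\alpha(1-\lambda)b\le\alpha b\Pr(p_i>\lambda)=\alpha\E_i[B_i].
\end{equation}
Under truncation, the left side is $\E_i[\phi_i]$. Taking expectations and summing over $I_0$ gives $\FDR\le\alpha\E[\sum_iB_i]\le\alpha$. \qed

\medskip\noindent\textbf{Part (ii).}
Keep the same conditioning. The weights are also constant on $\{p_i>\lambda\}$. There $1/(mw_j)\le(1-\lambda)b$, because \eqref{eq:w} is non-increasing in $R_j$ when $R-R_j$ is fixed.

Suppose that the event $\{p_i>\lambda,\ i\in D\}$ is nonempty. By $(\ast)$, $K$ takes a single value $r'$ on it, and it forces $\lambda<p_i\le t$ with $t=\alpha(1-\lambda)br'$. It also forces $\lambda w_j<\alpha$, so $\mathcal E=\{\min_kw_k<\alpha/\lambda\}$ holds whenever $p_i>\lambda$. The distribution function $F$ of $p_i$ satisfies
\[
F(t)-F(\lambda)\le F(t)(1-F(\lambda))\le t\Pr(p_i>\lambda).
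\]
Dividing by $r'$ gives
\[
\E_i\big[\phi_i\ind\{p_i>\lambda\}\big]\le\alpha(1-\lambda)\E_i[B_i\ind_{\mathcal E}],
\]
which is trivial if the event is empty. Add \eqref{eq:key}, take expectations, sum over $I_0$ and use $\sum_iB_i\le1$. \qed

\medskip\noindent\textbf{Part (iii).}
It suffices to show $\E_i[\phi_i]\le\alpha\E_i[B_i]$. If the event in part (ii) is empty, this is \eqref{eq:key}. Otherwise $t>\lambda$, so $i\in D$ forces $p_i\le t$. It also forces $K\ge r'$, since for $l=1$ moving $p_i$ into $(0,\lambda]$ lowers every weighted p-value. Hence $\E_i[\phi_i]\le t/r'=\alpha(1-\lambda)b\le\alpha\E_i[B_i]$. \qed

\section{Proof of Theorem~\ref{thm:neg}}

\subsection{The constant 2}

The upper bound is Theorem~\ref{thm:main}(ii). For the lower bound we rescale the example in Section~\ref{sec:ex1}. Fix an integer $k\ge1$, let $N=k(k+1)$, and for large $m$ set
\[
\lambda=\frac{k+1}{m},\qquad
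\alpha=\frac{(N+1)(k+2)}{km(1-\lambda)},\qquad
c=\frac{N+1}{k(m-N-k)}>\lambda .
\]
Let $G_1$ have $N$ uniform null p-values and $k$ alternative p-values equal to $\lambda$. Let $G_2$ have only alternative p-values, one equal to $\lambda$ and the others to $c$. With $X$ as before, $w_1\le\alpha$ and $cw_2=\alpha(k+2+X)/(k+2)$.

If $X=0$, every hypothesis is rejected and $\FDP=N/m$. If $X\ge1$, no p-value equal to $c$ is rejected. The $k+X$ p-values in $G_1$ that are at most $\lambda$ are rejected, since $\lambda w_1\le\alpha(k+1)/m$. So $\FDP\ge1/(k+2)$ in this case. As $m\Pr(X\ge1)\to N(k+1)$,
\[
\liminf_{m\to\infty}\frac{\FDR}{\alpha}\ge\frac{N}{N+1}\cdot\frac{k}{k+2}\Big(1+\frac{k+1}{k+2}\Big).
\]
The right side tends to $2$ as $k\to\infty$. \qed

\subsection{Failure for every level and tuning parameter}

We compare the FDP with a variable $M$ whose mean is almost exactly $\alpha$. The FDP matches $M$ on average outside an event $\mathcal A$, and exceeds it on average on $\mathcal A$.

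\medskip\noindent\textbf{Step 1: construction.}
Let $\beta=\alpha(1-\lambda)$ and
\[
\rho_1=\frac{\varepsilon}{\beta(1+\varepsilon)},\qquad \rho_2=1-\rho_1,\qquad
y_1=\varepsilon,\qquad y_2=\frac{\beta(1+\varepsilon)\rho_2}{\lambda},
\]
with $\varepsilon>0$ so small that $\alpha(1+\varepsilon)<1$ and $\rho_1+\varepsilon<\lambda(1-\alpha)$. Fix $\mu\in\mathbb R^2$, to be chosen in Step~4, and let $n\to\infty$. Group $j$ has $n_j=\lfloor n(\rho_j+y_j)\rfloor$ hypotheses, of which
\[
N_j=\big\lfloor(ny_j+\sqrt n\,\mu_j)/(1-\lambda)\big\rfloor
\]
are true. This is possible for large $n$ because $\lambda y_j/(1-\lambda)<\rho_j$. Alternative p-values equal $\lambda$. Null p-values are independent uniform variables, replaced by $1$ when they exceed $\lambda$.

Let $X_j$ count the null p-values in $G_j$ that are at most $\lambda$. Set $Y_j=N_j-X_j=n_j-R_j$ and $Z_j=(R_j-n\rho_j)/\sqrt n$. The vector $Z$ has bounded second moments and converges in law to $W\sim N(-\mu,\Sigma)$, where $\Sigma=\mathrm{diag}(\lambda y_1,\lambda y_2)$. The procedure rejects $i\in G_j$ exactly when $p_i\le Ks_j$, where
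\[
s_j=\frac{\alpha}{mw_j}=\frac{\beta R_j}{(Y_j+1)(R+1)}\le1 .
\]
Define
\[
K^*=n_1+R_2,\qquad t_j=K^*s_j,\qquad
\mathcal A=\{t_1\ge1,\ t_2\ge\lambda\},\qquad M=\frac{X_1s_1+X_2s_2}{\lambda}.
\]
The binomial identity $\E[X_jf(X_j)]=\frac{\lambda}{1-\lambda}\E[Y_jf(X_j+1)]$ gives
\begin{equation}\label{eq:M}
\E[M]=\alpha\sum_{j=1}^2\E\Big[\ind\{Y_j>0\}\frac{R_j+1}{R+2}\Big]\ge\alpha(1-\lambda^{N_1}-\lambda^{N_2}).
\end{equation}

Let $T$ be the event that, for both $j$ and all $u\le\lambda$, the number of null p-values in $G_j\,$ that are at most $u$ is within $n^{3/5}$ of $N_ju$. The empirical distribution function $\hat F$ of $N$ independent uniform variables satisfies $\Pr(\sup_{u\in[0,1]}|\hat F(u)-u|>x)\le2e^{-2Nx^2}$ \citep{Massart}. So $\Pr(T^c)$ decays faster than any power of $n$. Uniformly on $T$, we have $Z=O(n^{1/10})$, $R/n\to1$, $K^*/n\to1+\varepsilon$ and
\[
ns_1\to\frac1{1+\varepsilon},\qquad ns_2\to\frac{\lambda}{1+\varepsilon},\qquad
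N_2s_2\to\alpha\rho_2<\alpha,\qquad ms_2\to\lambda+\beta\rho_2<1 .
\]
In particular, for large $n$, no p-value equal to $1$ in $G_2$ can be rejected on $T$.

\medskip\noindent\textbf{Step 2: outside $\mathcal A$.}
Let $S=\{i:p_i\le\lambda\}$, which determines the weights and $\mathcal A$. For $i\in I_0\cap S\cap G_j$, let $K_i$ be the number of rejections when $p_i$ is replaced by $0$. By $(\ast)$ and self-consistency, $H_i$ is rejected exactly when $p_i\le K_is_j$, and then $K=K_i$. Given $S$ and the other p-values, $p_i$ is uniform on $(0,\lambda]$. So the conditional mean of $\phi_i$ is $\min\{s_j/\lambda,1/K_i\}$.

We claim that, for large $n$, both $K_is_1$ and $K_is_2$ are below $\lambda$ on $T\cap\mathcal A^c$. Suppose $K_is_2\ge\lambda$. Then $K_i\ge(1+\varepsilon-o(1))n>R$, so some p-value equal to $1$ is among the $K_i$ rejections, necessarily in $G_1$. Thus $K_is_1\ge1$ and $K_i\le K^*$, which implies $\mathcal A$, a contradiction.

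Hence $K_is_2<\lambda$, and the rejections in $G_2$ are all of null p-values. Therefore $K_i\le n_1+N_2s_2K_i+n^{3/5}+1$. It follows that
\[
K_i\le\frac{(\rho_1+\varepsilon+o(1))n}{1-\alpha}<\lambda n,
\]
so $K_is_1<\lambda$, as claimed. Summing the conditional means over $I_0\cap S$ yields
\begin{equation}\label{eq:low}
\E[\FDP\,\ind_{\mathcal A^c}]\ge\E[M\ind_{T\cap\mathcal A^c}].
\end{equation}

\medskip\noindent\textbf{Step 3: on $\mathcal A$.}
On $T\cap\mathcal A$, the procedure rejects exactly $G_1\cup(G_2\cap S)$. So $\FDP=(N_1+X_2)/K^*$ and
\[
K^*(\FDP-M)=\Big(N_1-\frac{X_1}{\lambda}\Big)-\frac{X_1}{\lambda}(t_1-1)-X_2\Big(\frac{t_2}{\lambda}-1\Big).
\]
The first term is $-\sqrt n(Z_1+\mu_1)/\lambda+O(1)$. Taylor expansion gives, uniformly on $T$,
\[
t_1-1=\frac{L_1(Z)}{\sqrt n}+O(n^{-4/5}),\qquad
\frac{t_2}{\lambda}-1=\frac{L_2(Z)}{\sqrt n}+O(n^{-4/5}),
\]
where
\[
L_j(z)=\frac{z_2}{1+\varepsilon}-z_1-z_2+\Big(\frac1{\rho_j}+\frac1{y_j}\Big)z_j .
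\]
Also $X_j/n=\lambda y_j/(1-\lambda)+O(n^{-2/5})$. Thus, uniformly on $T\cap\mathcal A$,
\[
(1+\varepsilon)\sqrt n\,(\FDP-M)=-\mu_1/\lambda-L_0(Z)+o(1),
\]
where $L_0(z)=z_1/\lambda+\{y_1L_1(z)+\lambda y_2L_2(z)\}/(1-\lambda)$.

Let $C=\{z:L_1(z)\ge0,\ L_2(z)\ge0\}$. Since $M\le m/\lambda$, the event $T^c$ changes \eqref{eq:M} by only $o(n^{-1/2})$. Combining this with \eqref{eq:low}, the convergence of $Z$ and its uniform integrability, we obtain
\begin{equation}\label{eq:lim}
\liminf_{n\to\infty}\,(1+\varepsilon)\sqrt n\,(\FDR-\alpha)\ge
\E\big[(-\mu_1/\lambda-L_0(W))\ind\{W\in C\}\big].
\end{equation}

\medskip\noindent\textbf{Step 4: choice of $\mu$.}
Both $L_1$ and $L_2$ are positive at $(\rho_1,\rho_2)$, so $C$ has interior points. The coefficient of $z_1$ is positive in $L_1$ and equals $-1$ in $L_2$. So the two forms are linearly independent, and for small $\theta>0$ the form $v\cdot z=\theta L_1(z)+L_2(z)$ has $v_1<0$. As $L_0$ is a linear combination of $L_1$ and $L_2$, there is a constant $\kappa$ with $|L_0(z)|\le\kappa\,v\cdot z$ on $C$.

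Take $\mu=\tau\Sigma v$ with $\tau\ge0$. The density of $W$ is then proportional to $\exp(-\frac12z^{\top}\Sigma^{-1}z-\tau\,v\cdot z)$. The derivative of $\E[v\cdot W\mid W\in C]$ in $\tau$ is minus a variance, so $\E[|L_0(W)|\mid W\in C]$ stays bounded as $\tau\to\infty$. Meanwhile $-\mu_1/\lambda=-\tau y_1v_1\to\infty$. For large $\tau$, the right side of \eqref{eq:lim} is therefore positive, and $\FDR>\alpha$ for large $n$.

\medskip\noindent\textbf{Step 5: discrete p-values.}
Fix such an $n$. The procedure only compares p-values with $\lambda$ and with the finitely many possible values of $rs_j$, $1\le r\le m$. Choose distinct finite sets $\Gamma_1,\Gamma_2\subset(0,\lambda]\cup\{1\}$, each containing $1$ and all of these numbers that lie in $(0,\lambda]$. Round the p-values in $G_j$ up to $\Gamma_j$. This preserves every decision, as well as independence and super-uniformity. There is now one discrete null distribution for each group, and the two differ. As in Section~\ref{sec:ex1}, the grouping algorithm returns $G_1$ and $G_2$. \qed

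\end{document}
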